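# Critical Discount Factors for Weekly Container Delivery Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper examines how far the optimality of identical weekly container delivery patterns survives the discounting of future costs. We use the model of Wang, Liu and Qu (2017), with fixed weekly services and demand, continuous container volumes and initially empty ships. Every network has a critical discount factor $\rho^*\in[0,1]$: an identical pattern is optimal at a weekly factor $\rho\in(0,1)$ if and only if $\rho\ge\rho^*$. Our main results concern the factor $\rho^*-\varepsilon$, for a fixed network with $\rho^*>0$ and small $\varepsilon>0$. For every $k$, we construct a network with one ship, $O(k)$ ports and no transshipment in which any eventually periodic plan that beats the identical patterns needs $\Omega(\varepsilon^{-k})$ weeks to complete its transient and first period. The best saving there is positive but at most $\exp(-\Omega(\varepsilon^{-k}))$. Conversely, in any network with a total of $N$ legs and origin-destination pairs, $O(\varepsilon^{-(N+4)})$ weeks suffice and the best saving is at least $\exp(-\varepsilon^{-(N+3)})$. The number of weeks is thus polynomially bounded in $1/\varepsilon$, and the worst-case degree is linear in the size of the network.

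**Key Words:** liner shipping planning; container delivery pattern; discounting; infinite-horizon linear programming; error bound

## 1 Introduction

Container lines publish weekly services and keep them unchanged for months. Models for container routing, network design and fleet deployment therefore usually describe a single representative week (Meng et al., 2014). This needs justification, because containers loaded in one week occupy slots in later weeks.

Wang, Liu and Qu (2017), henceforth WLQ, supplied the justification for continuous volumes and long-run average cost. They reduced general plans to repetitive ones, and averaged a repetitive plan into an identical pattern of the same cost. Their Example 4 shows that the conclusion can fail once costs are discounted. This leaves two questions. (i) For which discount factors is an identical pattern still optimal? (ii) When it is not, how long must a repetitive plan be in order to beat it?

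The answer to the first question is a threshold $\rho^*$ (Theorem 1). The second question is our main subject. At the factor $\rho^*-\varepsilon$, the required length can be of order at least $\varepsilon^{-k}$ in a one-ship network of size $O(k)$ (Theorem 3). So with discounting, no bound on the length that depends only on the network is possible. We also prove that, for every fixed network and small $\varepsilon$, the length is at most $\varepsilon^{-O(N)}$, where $N$ is the size of the network (Theorem 2). The lower bound is therefore best possible up to a constant factor in the exponent.

Existing theory does not give these bounds. In a finite Markov decision process, the optimal value is piecewise rational in the discount factor (Blackwell, 1962; Smallwood, 1966), so a saving can vanish only at a polynomial rate. Our example shows that this fails for continuous volumes. For infinite-horizon linear programs, finite-horizon approximation and shadow prices are well developed (Grinold, 1977; Romeijn and Smith, 1998). A truncation estimate, however, says how far to plan only if a lower bound on the saving is known, and we know of no earlier bound of this kind. Related exact questions on constrained linear systems are as hard as the Positivity Problem (Fijalkow et al., 2019) or undecidable (Löfberg, 2026).

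Several ideas in the proofs are borrowed. Theorem 1 uses an averaging of discounted sums of the kind found in Lehrer and Sorin (1992). Theorem 2 rests on a new error bound for coefficientwise inequalities between power series. Its proof adapts facial reduction (Borwein and Wolkowicz, 1981) in the manner of Sturm (2000), and uses a one-variable local-to-global positivity argument in the spirit of Einsiedler et al. (2003). Sturm's chained example for matrix inequalities is also an analogue of the chain in our lower bound.

Section 2 sets up the routing problem, and Section 3 gives the discounted models and their prices. Section 4 compares identical and general patterns. Section 5 constructs the examples, and Section 6 concludes.

## 2 Container routing problem

### 2.1 Liner network

A company operates finitely many cyclic routes with weekly frequency. A *leg* is the voyage between consecutive calls of a route, and its capacity is that of the ships on the route. Each origin-destination (OD) pair has a weekly demand $q^{od}$, a penalty $c^{od}$ per container not carried, and a finite set of itineraries. An itinerary $h$ of the pair has handling cost $c_h$ per container, so carrying a container on it saves $w_h=c^{od}-c_h$.

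We call the legs and the OD pairs *resources*, and denote their total number by $N$. The vector $b\in\mathbb R_+^N$ lists the capacities and the demands.

### 2.2 Container delivery

Weeks are numbered $t=0,1,2,\dots$. A leg belongs to the week in which its first port is visited, and an itinerary to the week in which its containers are loaded. An itinerary of week $t$ uses its OD pair in week $t$, and uses each of its legs in one of the weeks $t,\dots,t+\Gamma$. The $0/1$ matrix $A_\tau$ has a one in position $(i,h)$ when itinerary $h$ of week $t$ uses resource $i$ in week $t+\tau$. We put $A=\sum_{\tau=0}^{\Gamma}A_\tau$.

A *pattern* is a vector of volumes on the itineraries, and a *plan* is a sequence $(y^t)_{t\ge0}$ of patterns. As in WLQ, ships start empty, so $y^t=0$ for $t<0$.

## 3 Planning models with discounted costs

Costs are charged in the week of loading, as in Example 4 of WLQ, and are discounted by a weekly factor $\rho\in(0,1)$. We multiply totals by $1-\rho$ to express them per week. Minimizing cost is equivalent to maximizing the cost saved by carrying containers.

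### 3.1 Model with an identical pattern

If one pattern is used every week, discounting has no effect:

$$\text{[Identical]}\qquad V_0=\max\{w\cdot y:\ Ay\le b,\ y\ge0\}. \tag{1}$$

### 3.2 Model with general patterns

If patterns may vary, the model is

$$\text{[General]}\qquad V(\rho)=\max\ (1-\rho)\sum_{t\ge0}\rho^t\,w\cdot y^t \tag{2}$$

subject to:

$$d^t:=b-\sum_{\tau=0}^{\Gamma}A_\tau y^{t-\tau}\ge0,\qquad y^t\ge0,\qquad t\ge0. \tag{3}$$

The demands bound all volumes, so the maximum exists by compactness. The *saving* from varying the pattern is $G(\rho)=V(\rho)-V_0\ge0$.

A plan is *repetitive* if $y^{t+P}=y^t$ for all $t\ge T_0$, for some $T_0\ge0$ and $P\ge1$. Its *length* is the least possible $T_0+P$. Let $L(\rho)$ be the least length of a feasible repetitive plan whose objective value exceeds $V_0$.

### 3.3 Prices

We identify a sequence of vectors $(v^t)_{t\ge0}$ with the power series $v(X)=\sum_tv^tX^t$. Inequalities between series, and the negative part $v^-=\max(0,-v)$, are taken coefficientwise. The norm

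$$\|v\|_R=\sum_i\sum_t|v_i^t|R^t$$

is submultiplicative and nondecreasing in $R$. Hölder's inequality gives

$$\|v\|_R\le\|v\|_{R_1}^{\alpha}\|v\|_{R_2}^{1-\alpha}\qquad\text{if }R=R_1^\alpha R_2^{1-\alpha},\ 0<\alpha<1. \tag{4}$$

We call $v$ *summable* if $\|v\|_1<\infty$, and write $f_\rho=1/(1-\rho X)$.

Let $\pi$ be a series of resource prices and $f$ a scalar series. Define the reduced costs

$$g=\sum_{\tau=0}^{\Gamma}X^{\Gamma-\tau}A_\tau^{\top}\pi-X^\Gamma fw .$$

Thus $g^{t+\Gamma}=\sum_\tau A_\tau^\top\pi^{t+\tau}-f^tw$ for $t\ge0$. The first $\Gamma$ coefficients of $g$ are nonnegative whenever $\pi\ge0$.

Let $y^*$ be feasible for [Identical], with slack $d^*=b-Ay^*$. If $f=f_\rho$ and $\pi$ is summable, of any sign, then rearranging sums gives, for every feasible plan,

$$\sum_t\rho^tw\cdot y^t=b\cdot\pi(1)-\sum_t\pi^t\cdot d^t-\sum_tg^{t+\Gamma}\cdot y^t, \tag{5}$$

$$\frac{w\cdot y^*}{1-\rho}=b\cdot\pi(1)-d^*\cdot\pi(1)-y^*\cdot g(1). \tag{6}$$

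Consider the conditions

$$\pi\ge0,\qquad g\ge0,\qquad-\pi_i\ge0\ \text{ if }d_i^*>0,\qquad-g_h\ge0\ \text{ if }y_h^*>0. \tag{7}$$

They take the form $B(\pi,f)\ge0$, where $B$ is a matrix of polynomials in $X$ with $N+1$ columns. This matrix does not depend on $\rho$.

**Lemma 1:** (i) If $\pi$ is summable and $B(\pi,f_\rho)\ge0$, then $y^*$ is optimal for [Identical] and $G(\rho)=0$.

(ii) Let $y^*$ be optimal for [Identical] and let $\rho_0>0$. There is a constant $C$ such that, for every $\rho\in[\rho_0,1)$, some $\pi$ satisfies

$$0\le\pi_i^t\le C\rho^t\ \text{ for all }i,t,\qquad\big\|\big(B(\pi,f_\rho)\big)^-\big\|_1\le\frac{C\,G(\rho)}{1-\rho}.$$

**Proof:** (i) Eqs. (5) and (6) give $V(\rho)\le(1-\rho)\,b\cdot\pi(1)=w\cdot y^*\le V_0$.

(ii) Restrict [General] to plans that vanish from week $T$ on. By finite linear programming duality, there are prices $\pi\ge0$ with $b\cdot\pi(1)\le V(\rho)/(1-\rho)$ and

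$$\sum_\tau A_\tau^\top\pi^{t+\tau}\ge\rho^tw,\qquad 0\le t<T.$$

Let $W=\max(0,\max_hw_h)$. A constraint that contains $\pi_i^t$ has right-hand side at most $W\rho^{t-\Gamma}$, and its coefficients are $0$ or $1$. We may therefore cap $\pi_i^t$ at $W\rho^{t-\Gamma}$.

Let $T\to\infty$ along a subsequence on which every coefficient converges. The limit satisfies $\pi\ge0$, $g\ge0$ and $b\cdot\pi(1)\le V(\rho)/(1-\rho)$. By (6),

$$d^*\cdot\pi(1)+y^*\cdot g(1)\le G(\rho)/(1-\rho).$$

This bounds the violation of the last two conditions in (7). □

## 4 Comparison between identical and general patterns

### 4.1 The critical discount factor

**Theorem 1:** The saving $G$ is nonincreasing on $(0,1)$. There is a number $\rho^*\in[0,1]$ such that, for $\rho\in(0,1)$, we have $G(\rho)=0$ if and only if $\rho\ge\rho^*$.

**Proof:** Let $\rho<\rho'$. The series $u=f_{\rho'}/f_\rho=1+(\rho'-\rho)Xf_{\rho'}$ has nonnegative coefficients $u^j$, and $u(1)=(1-\rho)/(1-\rho')$.

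Take a feasible plan. Each tail $(y^{j+t})_{t\ge0}$ is again feasible, since deleting earlier cargo only frees capacity. Using $f_{\rho'}=uf_\rho$,

$$\sum_t(\rho')^tw\cdot y^t=\sum_ju^j\sum_t\rho^tw\cdot y^{j+t}\le\frac{u(1)V(\rho)}{1-\rho}=\frac{V(\rho)}{1-\rho'}.$$

Hence $V(\rho')\le V(\rho)$. Moreover, $V$ is a supremum of continuous functions of $\rho$, so the set where $G>0$ is open. □

### 4.2 An upper bound on the length of a better plan

We will show that a very small saving at one discount factor forces a zero saving at a slightly larger factor. This requires turning an approximate solution of (7) into an exact one. We use three classical results.

- **Gordan's theorem** (see Schrijver, 1986). For a matrix $Q$ over an ordered field, either $Qz>0$ has a solution, or $\xi^\top Q=0$ has a nonzero solution $\xi\ge0$.
- **Hoffman (1952).** For a real matrix $Q$ there is a constant $C$ such that every $z$ lies within distance $C\|(Qz)^-\|$ of the cone $\{z':Qz'\ge0\}$.
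- **Pólya (1928).** If a real polynomial is positive on $[0,\infty)$, its product with $(1+X)^m$ has nonnegative coefficients for all large $m$.

**Lemma 2:** Let $B$ be any matrix of real polynomials with $n$ columns, and let $R^*>0$. There are constants $C,c,\delta_0>0$ with the following property. Suppose that $\delta>0$, $0\le\sigma\le1$ and

$$R^*+\delta\le R',\qquad R'+\delta\le R\le R^*+\delta_0 .$$

If $\|v\|_R\le1$ and $\|(Bv)^-\|_R\le\sigma$, then there is a series $\tilde v$ with $B\tilde v\ge0$ and

$$\|\tilde v-v\|_{R'}\le C\delta^{-C}\sigma^{c\delta^n}. \tag{8}$$

**Proof:** Constants depend only on $B$ and $R^*$ and may change from line to line. We take $c,\delta_0\le1$ and use induction on $n$. Delete the zero rows of $B$. If no row remains, as happens when $n=0$, take $\tilde v=v$.

*Case 1: there are $r\in(0,R^*]$ and a nonzero $\xi\ge0$ with $\xi^\top B(r)=0$.*

Put $s=Bv$ and fix $i$ with $\xi_i>0$. Since $\xi\cdot s(r)=0$, the positive and negative parts of $s$ satisfy $\xi\cdot s^+(r)=\xi\cdot s^-(r)\le C\sigma$. Hence $\|s_i\|_r\le C\sigma$. Also $\|s_i\|_R\le C$.

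Apply (4) at $R''=R'+\delta/2$. The exponent is $\alpha=\ln(R/R'')/\ln(R/r)$, and $c_1\delta\le\alpha<1$ for a constant $c_1>0$. Therefore

$$\|s_i\|_{R''}\le C\sigma^{c_1\delta}. \tag{9}$$

The Euclidean algorithm gives a polynomial matrix $U$, with polynomial inverse, such that row $i$ of $BU$ is $(\varphi,0,\dots,0)$ with $\varphi\ne0$. Let $U_1$ be the first column of $U$ and let $\hat U$ consist of the other columns. Write $v=U_1z+\hat U\hat v$. Then $s_i=\varphi z$ and $\|\hat v\|_{R''}\le C$.

Choose $\delta_0$ so that no complex root of $\varphi$ has modulus in $(R^*,R^*+2\delta_0]$. For any root $a$ and any series $\psi$ of finite norm, the triangle inequality gives

$$\|(X-a)\psi\|_{R''}\ge\big|R''-|a|\big|\,\|\psi\|_{R''}\ge\delta\|\psi\|_{R''}.$$

Applying this to each linear factor of $\varphi$ and using (9), we obtain

$$\|z\|_{R''}\le C\delta^{-C}\sigma^{c_1\delta}.$$

Since $B\hat U\hat v=Bv-BU_1z$, a bound of the same form holds for $\|(B\hat U\hat v)^-\|_{R''}$.

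Divide $\hat v$ by $C\delta^{-C}$ and apply the induction hypothesis to $B\hat U$, decreasing $\delta_0$ if necessary. The parameters $(\delta,R',R,\sigma)$ become $(\delta/2,R',R'',\sigma^{c_1\delta})$. After scaling back, we have a series $v'$ with $B\hat Uv'\ge0$ and $\|v'-\hat v\|_{R'}\le C\delta^{-C}\sigma^{c\delta^n}$. Then $\tilde v=\hat Uv'$ satisfies (8).

*Case 2: there are no such $r$ and $\xi$.*

We first find a series $p$, with radius of convergence greater than $R^*$, such that $Bp\ge0$ and no entry of $Bp$ is zero.

Order the field $\mathbb R(X)$ by the sign of a function just to the right of $0$. A nonzero $\xi\ge0$ over this field with $\xi^\top B=0$ would give Case 1 on evaluation at a small $r$. So Gordan's theorem gives, after clearing denominators, a polynomial vector $p_0$ with $B(r)p_0(r)>0$ on an interval $(0,3r_0]$. We take $3r_0<R^*$.

For each $r\in[r_0,R^*]$, Gordan's theorem also gives a real vector $z$ with $B(r)z>0$. A partition of unity, followed by Weierstrass approximation, yields a polynomial vector $p_1$ with $B(r)p_1(r)>0$ throughout $[r_0,R^*]$. For large $m$, the vector

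$$p_2=p_0+\Big(\frac{X}{2r_0}\Big)^mp_1$$

has $B(r)p_2(r)>0$ on all of $(0,R^*]$. Indeed, on $(0,r_0]$ the entries of $Bp_0$ are bounded below by a fixed monomial, so the first term dominates. On $[r_0,3r_0]$ both terms contribute positively. On $[3r_0,R^*]$ the second term dominates.

Each entry of $Bp_2$ is thus a product of a power of $X$, factors $1-X/r_j$ with $r_j>R^*$, and a polynomial positive on $[0,\infty)$. Let $\Phi$ be the product of the factors $1-X/r_j$ over all entries. Each series $1/(1-X/r_j)$ has nonnegative coefficients. By Pólya's theorem, $p=(1+X)^{m'}p_2/\Phi$ has the required properties for large $m'$. Choose $\delta_0$ so that $\|p\|_{R^*+\delta_0}<\infty$.

Let $\beta_iX^{t_i}$, with $\beta_i>0$, be the lowest term of $(Bp)_i$, and put $\bar t=\max_it_i$. The inequalities $(Bv)^t\ge0$ for $t<\bar t$ form a fixed finite homogeneous system in $v^0,\dots,v^{\bar t-1}$. By Hoffman's theorem, changing these coefficients by at most $C\sigma$ gives a series $v'$ that satisfies them. The series $\nu=(Bv')^-$ is then divisible by $X^{\bar t}$, and $\|\nu\|_R\le C\sigma$. Put

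$$\tilde v=v'+p\sum_i\beta_i^{-1}X^{-t_i}\nu_i .$$

The multiplier of $p$ is a nonnegative power series, and it adds at least $\nu_i$ to row $i$. Hence $B\tilde v\ge0$ and $\|\tilde v-v\|_R\le C\sigma$, which implies (8). □

**Theorem 2:** Fix a network with $N$ resources and $\rho^*>0$. For all sufficiently small $\varepsilon>0$,

$$G(\rho^*-\varepsilon)\ge\exp\big(-\varepsilon^{-(N+3)}\big),\qquad L(\rho^*-\varepsilon)\le3\,\varepsilon^{-(N+4)}. \tag{10}$$

**Proof:** Fix an optimal $y^*$ for [Identical] and its matrix $B$. Constants depend only on the network and $y^*$. Put $\rho=\rho^*-\varepsilon$, $G=G(\rho)$, $R^*=1/\rho^*$ and $\delta=\varepsilon/4$. Since $1/\rho\ge R^*+\varepsilon$, the radii

$$R'=R^*+\delta,\qquad R=R^*+2\delta,\qquad R_+=R^*+3\delta$$

satisfy $R'>1$ and $1-\rho R_+\ge c\varepsilon$. Suppose that $G<\exp(-\varepsilon^{-(N+3)})$.

Take $v=(\pi,f_\rho)$ from Lemma 1(ii), and let $\nu=(Bv)^-$. Both $\|v\|_{R_+}$ and $\|\nu\|_{R_+}$ are at most $C/\varepsilon$. Since $1-\rho\ge\varepsilon$, we also have $\|\nu\|_1\le CG/\varepsilon$. Applying (4) between the radii $1$ and $R_+$ gives

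$$\|\nu\|_R\le(C/\varepsilon)\,G^{c\varepsilon}.$$

Apply Lemma 2 to $\varepsilon v/C$, with $n=N+1$, and scale back. This gives $\tilde v=(\tilde\pi,\tilde f)$ with $B\tilde v\ge0$ and, for small $\varepsilon$,

$$\|\tilde v-v\|_{R'}\le C\varepsilon^{-C}G^{c\varepsilon^{N+2}}\le C\varepsilon^{-C}\exp(-c/\varepsilon)\le\varepsilon^2. \tag{11}$$

It remains to replace $\tilde f$ by a geometric series. By (11), $\tilde f=f_\rho\big(1+(1-\rho X)\theta\big)$ with $\|\theta\|_{R'}\le\varepsilon^2$. As $\|1-\rho X\|_{R'}\le2$, the Neumann series gives

$$1/\tilde f=1-\rho X+\theta_1,\qquad\|\theta_1\|_{R'}\le8\varepsilon^2 .$$

Let $\rho'=1/R'$ and $u=f_{\rho'}/\tilde f$. The ratio $u^t/(\rho')^t$ is the $t$-th partial sum of $1/\tilde f$ evaluated at $R'$. It lies between $1-\rho R'-8\varepsilon^2$ and $1+8\varepsilon^2$. The lower bound is positive for small $\varepsilon$, because $1-\rho R'\ge c\varepsilon$. So $u$ is nonnegative and summable.

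Consequently $u\tilde\pi$ is summable, and

$$B(u\tilde\pi,f_{\rho'})=u\,B\tilde v\ge0.$$

Lemma 1(i) gives $G(\rho')=0$. This contradicts $\rho'<\rho^*$ and proves the first inequality in (10).

For the second, follow an optimal plan for $T=\lceil2\varepsilon^{-(N+4)}\rceil$ weeks and load nothing afterwards. This plan has length at most $T+1$. It loses at most $C\rho^T\le C\exp(-\varepsilon T)<G$, so its value exceeds $V_0$. □

Since $G$ is nonincreasing, the same $T$ works for every $\rho\le\rho^*-\varepsilon$. Solving the $T$-week program at the multiples of $\varepsilon$, and comparing with $V_0$, therefore locates $\rho^*$ within $2\varepsilon$. For a fixed network with rational data, this takes time polynomial in $1/\varepsilon$.

### 4.3 A lower bound on the length of a better plan

Example 2 in Section 5 proves that the exponents in (10) must grow linearly with $N$.

**Theorem 3:** Fix a rational $\lambda\in(0,1)$. For every integer $k\ge1$, there is a network with integer data and $N=O(k)$, the implied constant depending only on $\lambda$, with the following properties.

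(i) It has one route served by one ship, and each port is called at most twice per rotation.

(ii) Each OD pair has at most two itineraries, and none involves transshipment.

(iii) Its critical discount factor is $\lambda$.

(iv) For some $c>0$ and all sufficiently small $\varepsilon>0$,

$$0<G(\lambda-\varepsilon)\le\exp\big(-c\,\varepsilon^{-k}\big),\qquad L(\lambda-\varepsilon)\ge c\,\varepsilon^{-k}. \tag{12}$$

The choice between two itineraries in (ii) cannot be removed.

**Proposition 1:** Suppose that $b$ is integral, $\rho^*>0$, and each OD pair has a single itinerary, without transshipment. Then $L$ is bounded on $(0,\rho^*)$, and $G(\rho^*-\varepsilon)\ge\varepsilon^C$ for some constant $C$ and all small $\varepsilon>0$.

**Proof:** List the legs of each ship in sailing order. Each variable $y_h^t$ occupies consecutive capacity rows, and the demand rows are upper bounds on single variables. Every finite truncation of [General] is therefore totally unimodular, so $V(\rho)$ is unchanged if volumes must be integers.

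The integer model is a deterministic dynamic program whose state consists of the last $\Gamma$ patterns. It has finitely many stationary policies, one of which is optimal at each $\rho$ (Blackwell, 1962). Each generates a repetitive plan whose value is a rational function of $\rho$. Hence $L$ is bounded, and $G$ coincides with a positive rational function just to the left of $\rho^*$. □

## 5 Examples

### 5.1 An example in which the saving vanishes linearly

**Example 1:** One ship of unit capacity calls at ports 1, 2 and 3 every week. The pairs $(1,2)$ and $(3,2)$ have unit demand, no handling cost, and penalties $1$ and $\lambda\in(0,1)$, respectively. Then $V_0=1$.

In week $t\ge1$, the slot on the leg from 1 to 2 can take a container loaded at port 1 in week $t$, or one loaded at port 3 in week $t-1$. These are worth $\rho^t$ and $\lambda\rho^{t-1}$. Hence $G(\rho)=\max(0,\lambda-\rho)$ and $\rho^*=\lambda$. □

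### 5.2 An example in which every better repetitive plan is long

**Example 2:** We give a system of linear inequalities, and then build a network whose leg prices are governed by it.

*Step 1: the system.* Let $e^t=\rho^t$ for $t\ge0$. Consider nonnegative sequences $x_1,\dots,x_k$ and $s_1,\dots,s_{k-1}$. All sequences, including $e$, are zero for $t<0$. For $t\ge0$ and $1\le j<k$, require

$$\begin{aligned}x_1^t&\ge e^t-e^{t-1},& x_k^t&\ge\lambda x_k^{t-1},\\ x_j^t+s_j^t&\ge\lambda x_j^{t-1},& s_j^t&\le s_j^{t-1}+x_{j+1}^t .\end{aligned} \tag{13}$$

Measured against $\rho^t$ with $\rho<\lambda$, each $x_j$ acts as a slowly growing debt. It can be paid off from a quickly growing deposit $s_j$, which is funded by the next debt. The last debt cannot be paid off. We need three facts.

**(a)** *For $\rho=\lambda$, there is a solution with all variables at most $\lambda^t$.* Take $x_1^t=\lambda^t$ and set the other unknowns to zero.

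**(b)** *For $\rho<\lambda$, there is no solution with all variables $O(\rho^t)$.* In such a solution, $x_k^t\ge\lambda x_k^{t-1}$ forces $x_k=0$. Then $s_{k-1}=0$, which forces $x_{k-1}=0$, and so on. This contradicts $x_1^0\ge1$.

**(c)** *Let $\lambda^2\le\rho<\lambda$ and $M=\lfloor\ln(1/\lambda)/\ln(\lambda/\rho)\rfloor\ge1$. There is a solution with all variables at most $\lambda^t$ for every $t$, and at most $\rho^t/\lambda$ for $t\le M^k$.*

To construct it, put $a_1=1$ and $a_{j+1}=a_j\lambda^{M^j}$. Let $x_k^t=a_k\lambda^t$ for all $t\ge0$. For $j<k$, let

$$x_j^t=\begin{cases}a_j\lambda^t,&0\le t<M^j,\\0,&t\ge M^j,\end{cases}\qquad s_j^t=\begin{cases}a_{j+1},&0\le t\le M^j,\\0,&t>M^j.\end{cases}$$

These satisfy (13). The deposit is funded at $t=0$, where $s_j^0=x_{j+1}^0$. It covers the drop in the debt at $t=M^j$, where $s_j^t=\lambda x_j^{t-1}$.

For $j<k$, both $x_j^t$ and $s_j^t$ are at most $a_j\lambda^t$ and vanish after week $M^j$. We have $(\lambda/\rho)^M\le1/\lambda$, and $a_j\le\lambda^{M^{j-1}}$ for $j\ge2$. So for every $j\le k$ and $t\le M^j$,

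$$a_j\lambda^t\le a_j\lambda^{-M^{j-1}}\rho^t\le\rho^t/\lambda .$$

This proves (c).

*Step 2: the main legs.* Add nonnegative slack variables to (13) and clear denominators. List all variables as $z_1=e,z_2,\dots,z_m$, where $m=O(k)$. Each constraint now equates two sums of terms $z_i^t$ and $z_i^{t-1}$, with repetitions allowed. Add $z_1^t$ to both sides, so that neither sum is empty. There are $O(k)$ terms in all.

The route contains the following *main legs*, in this order:

- legs $Z_1',\dots,Z_m'$;
- legs $Z_1,\dots,Z_m$;
- for each side of each equation, a block of consecutive main legs, one for each term.

*Step 3: the cargo.* Every OD pair has its own two ports, and handling costs are zero. A *segment* is a run of consecutive main legs. We create an OD pair with demand $2$, penalty $K$ and two itineraries, one along each segment, for each of the following pairs of segments:

1. the leg of a term $z_i^t$ and the leg $Z_i$, or the leg of a term $z_i^{t-1}$ and the leg $Z_i'$;
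2. the two blocks of an equation;
3. for each $j\le m$, the segment $Z_1,\dots,Z_j$ and the segment $Z_1',\dots,Z_j'$.

In type 3, the containers on the second itinerary are loaded at the end of a rotation, so they sail $Z_1',\dots,Z_j'$ in the following week. The integer $K$ is chosen in Step 4.

We add an *anchor* pair with demand $2$, penalty $1$ and one itinerary along $Z_1$. The pattern $y^*$ puts one container on each itinerary defined so far.

Choose an integer ship capacity $E$ that exceeds the resulting load on every main leg. For each main leg, add a *filler* pair with penalty $K$ and one itinerary along that leg. Its demand is the remaining capacity of the leg, and $y^*$ carries all of it.

Each itinerary has its own loading call and its own discharging call. Between consecutive main legs, place first the discharging calls and then the loading calls, joined by *auxiliary legs*. Do the same between the last main leg and $Z_1'$. In that gap, put the loading calls of the delayed itineraries before the other loading calls, and end the week immediately after them. One ship sails the whole rotation each week, so $\Gamma=1$.

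Under $y^*$, every main leg is full and all demand except the anchor's is carried. Every auxiliary leg has spare capacity, because each gap begins with a discharge and ends with a loading. Properties (i) and (ii) of Theorem 3 hold, and $N=O(k)$.

*Step 4: prices and solutions.* All entries of $y^*$ are positive. With $f=f_\rho$, conditions (7) therefore say that $\pi\ge0$, that $g=0$, and that the auxiliary legs and the anchor pair have price zero.

Suppose these conditions hold, and let $z_i^t$ be the price of $Z_i$ in week $t$. The anchor gives $z_1^t=\rho^t$. The two itineraries of an OD pair have equal sums of leg prices, since they share the OD price and the penalty. For type 3, taking differences in $j$ shows that the price of $Z_i'$ in week $t+1$ is $z_i^t$. Its price in week $0$ is zero, because $g^0=0$. Types 1 and 2 then give the equations of Step 2. Hence the prices yield a solution of (13).

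Conversely, take a solution of (13) together with its slack variables. In week $t$, give $Z_i$ the price $z_i^t$, give $Z_i'$ the price $z_i^{t-1}$, and give the leg of each term the value of that term. Give price zero to the auxiliary legs and the anchor pair. For any other OD pair, let $\ell^t$ be the common sum of leg prices along its itineraries of week $t$, and give the pair the price

$$\mu^t=K\rho^t-\ell^t .$$

Then all conditions in (7) hold, except possibly $\mu\ge0$.

Each $\ell^t$ is a fixed linear combination of the variables of (13) in weeks $t-2$, $t-1$ and $t$. So there is an integer $D\ge1$, depending only on $k$ and $\lambda$, such that the solutions in (a) and (c) have $\ell^t\le D\lambda^t$ for all $t$, and the solution in (c) has $\ell^t\le D\rho^t$ for $t\le M^k$. The prices obtained from both solutions are summable. We set $K=2D$.

*Step 5: the critical discount factor.* At $\rho=\lambda$, solution (a) gives $\mu\ge0$. By Lemma 1(i), $y^*$ is optimal for [Identical] and $G(\lambda)=0$.

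If $G(\rho)=0$ for some $\rho<\lambda$, Lemma 1(ii) gives prices of size $O(\rho^t)$ that satisfy (7). By Step 4, they contradict (b). Hence $\rho^*=\lambda$.

*Step 6: the saving and the length.* Let $\rho=\lambda-\varepsilon$ with $\varepsilon$ small, so that $M=\Theta(1/\varepsilon)$. Use the prices obtained from (c). Leg prices are nonnegative, and each OD price $\mu$ other than the anchor's satisfies

$$\mu^t\ge D\rho^t\quad(t\le M^k),\qquad\mu^t\ge-D\lambda^t\quad(t>M^k). \tag{14}$$

Subtract (6) from (5), using $g=0$ and $d^*\cdot\pi(1)=0$. For every feasible plan,

$$\sum_t\rho^tw\cdot y^t-\frac{V_0}{1-\rho}=-\sum_t\pi^t\cdot d^t\le-\sum_{od}\sum_t\mu_{od}^t\,d_{od}^t, \tag{15}$$

where the outer sum omits the anchor. Since $0\le d_{od}^t\le q^{od}$, Eqs. (14) and (15) give $G(\rho)=O(\lambda^{M^k})$. This is the first bound in (12).

Now take a repetitive plan with $T_0+P\le M^k/4$. The slack $d_{od}^t$ depends only on $y^t$, so it has period $P$ from week $T_0$ on. Therefore

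$$\sum_t\mu^t_{od}d_{od}^t=\sum_{t<T_0}\mu_{od}^td_{od}^t+\sum_{t=T_0}^{T_0+P-1}d_{od}^t\sum_{i\ge0}\mu_{od}^{t+iP}.$$

The first sum on the right is nonnegative by (14). For $t<T_0+P$, Eq. (14) and $\rho\ge\lambda^2$ give

$$\sum_{i\ge0}\mu_{od}^{t+iP}\ge D\lambda^{M^k/2}-\frac{D\lambda^{M^k}}{1-\lambda},$$

which is nonnegative for small $\varepsilon$. By (15), the value of the plan does not exceed $V_0$. Hence $L(\rho)>M^k/4$, which completes the proof of Theorem 3. □

## 6 Conclusions

With continuous volumes and initially empty ships, the optimality of identical weekly patterns proved by WLQ extends to exactly those discount factors that are at least a critical value. Just below that value, every repetitive plan that does better may have to be very long, even with one ship and no transshipment. For a fixed network and small distance $\varepsilon$ from the critical value, the required length is polynomially bounded in $1/\varepsilon$. The worst-case degree is $\Theta(N)$, and the same holds for $\ln(1/G)$.

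The upper and lower exponents agree only up to a constant factor, and the range of $\varepsilon$ in both bounds depends on the network. The networks of Example 2 are artificial, and the savings in them are extremely small. They show that checking all repetitive plans up to a length fixed by the network alone cannot certify that an identical pattern is optimal under discounting.
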